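# Rényi Differentially Private Learning with Few Output Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many output perturbations are needed to replace an arbitrary private learning algorithm. Suppose an algorithm on $n$ records is $(\alpha,\alpha\mu^2/2)$-Rényi differentially private for all $\alpha$, with $\mu\le1$. We show that its output can be reproduced, to any constant total variation error, from only $r$ Gaussian releases, with $\mu$ multiplied by $O(\sqrt r\,(1+n\mu)^{1/r})$. The noise is calibrated to the "randomized sensitivity" of Chen, Lee and Kifer. For noisy gradient descent, on any loss and with any number of steps, global sensitivity suffices at a further logarithmic cost.

The exponent $1/r$ is optimal. At a constant privacy level, a chain of $r+1$ smooth, strongly convex problems in dimension $d$ can be solved from $O(\sqrt{rd})$ records with $r+1$ releases, but takes $\tilde\Theta(d^{(1+1/r)/2})$ records with $r$ releases. Hence $\Theta(\log n/\log\log n)$ releases are necessary and sufficient for a polylogarithmic loss.

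Finally, for solvers that see only the empirical objective, randomized sensitivity can need exponentially fewer releases than global sensitivity.

## 1 INTRODUCTION

Two designs dominate private learning. Gradient perturbation adds noise at every iteration [1, 3]. Output perturbation runs a non-private computation and adds noise to its result [8, 21]. Chen, Lee and Kifer [9] strengthened the second design. Their solver permutes the data at random, so the influence of a record is a random variable, and they calibrate the noise to its distribution.

Given records $D=(z_1,\dots,z_n)$, both designs are used to minimize an empirical risk
$$F(\mathbf w,D)=\frac1n\sum_{i=1}^n f(\mathbf w,z_i).$$
The analysis in [9] needs $f$ to be smooth and strongly convex, whereas gradient perturbation is private for every $f$ once gradients are clipped. This leaves a basic question: can a few output perturbations do everything that arbitrarily many noisy iterations can do?

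We answer it without restricting the function to which noise is added or the post-processing that follows. The results concern privacy and accuracy; our simulations are not computationally efficient. We prove the following.

- Every algorithm whose Rényi curve is at most that of a Gaussian mechanism can be simulated by $r$ output perturbations, at an overhead of about $(n\mu)^{1/r}$ (Theorem 1). The overhead does not depend on the loss, the dimension or the number of iterations.
- This exponent cannot be improved, even with randomized sensitivity (Theorem 2). For each fixed $r$, one more release reduces the sample complexity of some problem by a polynomial factor.
- If queries see only the empirical objective, global sensitivity can require polynomially many releases where randomized sensitivity needs logarithmically many (Theorem 3).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the simulation and Section 5 the lower bounds. Proofs are in the supplementary material.

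## 2 RELATED WORK

Chaudhuri et al. [8] perturbed the exact regularized minimizer, and Wu et al. [21] perturbed the result of SGD. Chen et al. [9] added the accounting for random sensitivity that we adopt. Feldman et al. [11] obtained optimal rates for stochastic convex optimization from logarithmically many phases of output perturbation. All these results use convexity.

The closest work concerns Steinke's question [20] of whether Gaussian noise on low-sensitivity queries can perform private selection. Leeman and Manurangsi [14] achieved nearly optimal error for that task. We borrow their observation that thinning the candidates widens the gap between the best two. We treat all algorithms satisfying concentrated differential privacy [6], on general output spaces, and determine the dependence on the number of releases.

Asi et al. [2] proved lower bounds for selection from noisy aggregates, and Joseph et al. [13] used pointer chasing [19] to separate rounds of interaction in the local model. Our lower bounds also chase pointers, but each query may be an arbitrary function of the whole dataset.

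The simulation uses the Poisson functional representation of Li and El Gamal [16], which Liu et al. [17] applied to compress private mechanisms. Lemma 1 is a variant of the Poisson matching lemma [15], and identifying a shared sample by longer and longer hashes follows Braverman and Rao [5]. Distances to instability go back to Dwork and Lei [10], and testing stability under deletions alone appears in Ghazi et al. [12]. The correlation test in Theorem 2 is a form of the fingerprinting lemma [7].

## 3 PRELIMINARIES

Records lie in a countable set $\mathcal Z$, and outputs in a standard Borel space. We write $\operatorname{dist}$ for Hamming distance on $\mathcal Z^n$; neighbors are at distance one. Fix a dummy record, and let $D_S$ be $D$ with the records in $S\subseteq[n]$ replaced by it. Logarithms are natural.

### 3.1 Rényi Differential Privacy

**Definition 1** ([18, 6]). An algorithm with output laws $P_D$ is $(\alpha,\epsilon)$-RDP if the Rényi divergence satisfies $\mathrm D_\alpha(P_D\|P_{D'})\le\epsilon$ for all neighbors. We call it *$\mu$-concentrated* if it is $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$.

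Bun and Steinke [6] proved that a $\mu$-concentrated algorithm satisfies
$$\mathrm D_\alpha(P_D\|P_{D'})\le \alpha\mu^2\operatorname{dist}(D,D')^2/2\qquad\text{for all }D,D'. \tag{1}$$

### 3.2 Gaussian Releases

An *$r$-release mechanism* draws a seed $\omega$ independently of the data and computes
$$Y_j=q_j^\omega(D;Y_{<j})+Z_j,\qquad Z_j\sim\mathcal N(0,\mathbf I),\qquad j=1,\dots,r.$$
The queries have any finite dimension. The output is a function of $\omega$ and $Y_1,\dots,Y_r$. Define the pseudometric
$$\Delta_\omega(D,D')=\sup_y\Big(\sum_j\|q_j^\omega(D;y_{<j})-q_j^\omega(D';y_{<j})\|^2\Big)^{1/2}.$$

**Definition 2** (Sensitivity). The mechanism has *global sensitivity* $\mu$ if $\Delta_\omega(D,D')\le\mu$ for all seeds and all neighbors. It has *randomized sensitivity* $\mu$ if $\mathbb E_\omega\exp(\Delta_\omega(D,D')^2/\mu^2)\le e$ for all neighbors.

For a fixed seed, the log-likelihood ratio of the transcript under $D$ has the form $M+V/2$, where $0\le V\le\Delta_\omega^2$ and $\mathbb Ee^{\tau M-\tau^2V/2}=1$ for all real $\tau$. Averaging over seeds, as in Lemma 3 of [9], gives
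$$e^{(\alpha-1)\mathrm D_\alpha}\le\mathbb E_\omega\, e^{\alpha(\alpha-1)\Delta_\omega^2/2}. \tag{2}$$
So global sensitivity $\mu$ makes the mechanism $\mu$-concentrated. By Jensen's inequality, randomized sensitivity $\mu$ gives the same RDP curve while $\alpha(\alpha-1)\mu^2\le2$. Conversely, if (2) certifies $(\alpha,\epsilon)$-RDP and $(\alpha-1)\epsilon\ge1$, the mechanism has randomized sensitivity $\sqrt{2\epsilon/\alpha}$.

### 3.3 Gradient Perturbation

A *noisy-sum algorithm with budget $\mu$* makes any number of releases with global sensitivity $\mu$, and each query is a sum over records, $q_j(D;y)=\sum_i\varphi_{j,i}(z_i;y)$. This covers noisy gradient descent with clipping, momentum, adaptive step sizes or cyclic mini-batches. The budget takes no credit for amplification by subsampling.

## 4 ALGORITHM

### 4.1 A Shared Sample

Let $P_D$ be the output law of a $\mu$-concentrated algorithm. For a noisy-sum algorithm, we make its seed part of ours and take its whole transcript as the output. By (1), $P_D$ has a positive density $p_D$ with respect to the public law $Q=P_{D_{[n]}}$.

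Our seed is a Poisson process of points $\pi=(y_\pi,t_\pi)$ with intensity $Q\otimes dt$ on $t>0$. Each point also carries an independent uniform bit string, its *label*. Its *time* on dataset $D$ is
$$u_\pi(D)=t_\pi/p_D(y_\pi).$$
Let $\operatorname{win}(D,c)$ be the earliest point whose label begins with $c$, and let $\operatorname{win}(D)$ be the earliest point overall. The mark $y_\pi$ of $\operatorname{win}(D)$ has law $P_D$. It therefore suffices to identify this point privately, and we do so by releasing longer and longer prefixes of its label.

Fix an error $\beta\in(0,1]$ and a scale $\nu>0$, to be chosen below. Put
$$L=\log(4r/\beta),\quad \gamma=(1+n\nu)^{1/r},\quad s_j=\sqrt L\,\gamma^j,\quad m_j=\lceil5s_j^2\rceil\quad(1\le j\le r),$$
and $m_0=0$. Let $c_j(D)$ be the first $m_j$ bits of the label of $\operatorname{win}(D)$.

> **Algorithm 1: Simulation with $r$ releases**
>
> 1. Draw the Poisson process and let $c$ be the empty string.
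> 2. For $j=1,\dots,r$: release $Y_j=q_j(D;c)+Z_j$, indexed by $\{0,1\}^{m_j}$, and replace $c$ by the index of the largest entry of $Y_j$.
> 3. Return the mark of $\operatorname{win}(D_{[n]},c)$.

The last step does not touch the data. It succeeds because a long enough prefix identifies the winner even after records are erased. To quantify this, let $\lambda_S=\log(p_D/p_{D_S})$. For a family $\mathcal S$ of subsets of $[n]$ that contains $\emptyset$, define
$$\Gamma(\mathcal S)=\mathbb E\max_{S\in\mathcal S}e^{\lambda_S(y)-\lambda_S(y')},$$
where $y,y'$ are independent draws from $P_D$.

**Lemma 1.** *Except with probability $2^{-m_j}(\Gamma(\mathcal S)-1)$, we have $\operatorname{win}(D_S,c_j(D))=\operatorname{win}(D)$ for all $S\in\mathcal S$.*

**Lemma 2.** *If all sets in $\mathcal S$ have size at most $R$, then*
$$\log\Gamma(\mathcal S)\le R^2\mu^2+2R\mu\sqrt{\log|\mathcal S|}.$$
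*For a noisy-sum algorithm, also $\log\Gamma(\mathcal S)\le\frac32R^2\mu^2+2R\mu\sqrt{\log(n+1)}$.*

### 4.2 Randomized Sensitivity

Among the points with prefix $c$, let $\operatorname{gap}(D,c)$ be the logarithm of the ratio of the second earliest time to the earliest. Let $c'$ be the first $m_j$ bits of the label of $\operatorname{win}(D,c)$. We use the query
$$q_j(D;c)=\kappa_j\operatorname{gap}(D,c)\,\mathbf e_{c'},\qquad \kappa_1=\frac{40s_1}{\beta},\quad\kappa_j=\frac{5s_j}{s_{j-1}^2}\ \ (j\ge2). \tag{3}$$
It vanishes at ties, so a change of winner causes no jump. Each release thins the competitors and widens the gap, which lets the next release carry more bits.

### 4.3 Global Sensitivity

Given the seed, some neighbor may still move (3) a long way. To prevent this, put $R_0=\beta/(4\nu)$ and $R_j=s_j/\nu$ for $j\ge1$. Call a dataset $E$ *stable* if
$$\operatorname{win}(E_S,c_j(E))=\operatorname{win}(E)\qquad\text{for all }0\le j\le r\text{ and }|S|\le R_j.$$
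Let $G_{j,c'}$ be the set of stable $E$ with $c_j(E)=c'$. For each $c'$ extending $c$, set
$$q_j(D;c)_{c'}=5s_j\Big(1-\frac{2\operatorname{dist}(D,G_{j,c'})}{R_{j-1}}\Big)_+ . \tag{4}$$
The other entries are zero, and the distance to an empty set is infinite. The two queries give the following guarantee.

**Theorem 1.** *Let $\mathcal A$ be $\mu$-concentrated with $0<\mu\le1$, and let $r\ge1$ and $\beta\in(0,1]$. There is an $r$-release mechanism whose output is within total variation $\beta$ of $\mathcal A(D)$ for every $D$, and whose sensitivity is at most*
$$80\,\nu\,(1+n\nu)^{1/r}\sqrt{r+24\beta^{-2}\log(4r/\beta)},$$
*in each of the following cases:*

*(a) randomized sensitivity, with $\nu=\mu$;*

*(b) global sensitivity, with $\nu=2\mu\sqrt{\log(n+1)}$, if $\mathcal A$ is a noisy-sum algorithm with budget $\mu$;*

*(c) global sensitivity, with $\nu=\mu+(\mu^2\log(n+1))^{1/3}$, for general $\mathcal A$.*

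For constant $\beta$ and $r=\lceil\log(2+n\mu)\rceil$, the overhead in (a) is $O(\sqrt{\log(2+n\mu)})$. By (b), any run of noisy gradient descent can be replaced by $O(\log n)$ ordinary Gaussian mechanisms, at an overhead of $O(\log n)$.

## 5 LOWER BOUNDS

### 5.1 Chained ERM

Our hard problem trains $T$ models in sequence, with earlier models determining the features seen by later ones.

Let $W$ be the set of vectors in $[-1,1]^d$ whose entries are multiples of $1/100$. A *node* is a sequence of at most $T$ elements of $W$; the nodes form a tree. A record $z$ assigns a vector $z(v)\in\{-1,0,1\}^d$ to each node $v$ of depth less than $T$. Write $\bar z(v)$ for the mean over the dataset.

The loss of stage $t$ is $\frac12\|\mathbf w_t-z(\mathbf w_{<t})\|^2$, which is 1-smooth and 1-strongly convex in $\mathbf w_t$. The node $(\mathbf w_1,\dots,\mathbf w_t)$ is *accurate* if
$$\|\mathbf w_t-\bar z(\mathbf w_{<t})\|\le\sqrt d/100.$$
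A mechanism *solves the $(T,d)$-chain* if, on every dataset and with probability at least $1/2$, it outputs a leaf all of whose nonempty prefixes are accurate.

One release per stage suffices. Add $\mathcal N(0,400^{-2}\mathbf I)$ to $\bar z(\mathbf w_{<t})$ and round to $W$. This is a noisy-sum algorithm with budget
$$\mu_0=800\sqrt{Td}/n,$$
and it fails with probability at most $Te^{-d/2}$. Suppose $Te^{-d/2}\le1/4$ and $\mu\le1$. Theorem 1(a) with $\beta=1/4$ then solves the chain with $r$ releases and randomized sensitivity $\mu$, using
$$n=O\big(\sqrt r\,(Td)^{(1+1/r)/2}/\mu\big) \tag{5}$$
records.

Both lower bounds remove one release and one stage at a time, starting from the end. A release can be informative about only a few nodes. The next lemma shows that those nodes could then have been listed before its noise was drawn.

**Lemma 3.** *Let $Z',Z''\sim\mathcal N(0,\mathbf I/2)$ be independent, let $(A_v)$ be finitely many measurable sets, and let $a>0$ and $\delta\ge0$. Define*
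$$\Psi(x)=\sum_v\min\big\{1,\ e^{4(a+\delta)^2}\Pr[x+Z''\in A_v]\big\}.$$
*To each point $\bar q$ one can assign a list $\mathcal L(\bar q)$ of indices such that, whenever $\|q-\bar q\|\le\delta$,*
$$|\mathcal L(\bar q)|\le2\,\mathbb E\Psi(q+Z'),\qquad \Pr\big[\exists v\notin\mathcal L(\bar q):\ q+Z'+Z''\in A_v\big]\le2e^{-a^2}\,\mathbb E\Psi(q+Z').$$

### 5.2 The Exponent Is Optimal

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$, $1\le r\le\log d$, $T>r$ and $0<\mu\le1$. If an $r$-release mechanism with randomized sensitivity $\mu$ solves the $(T,d)$-chain, then*
$$n\ \ge\ \frac c\mu\Big(\frac{d}{r\log d}\Big)^{(1+1/r)/2}.$$

For $T=r+1$ this matches (5) up to a polylogarithmic factor in $d$.

Now take $n=d$ and apply the theorem to any simulation, with $\beta=1/4$, of the $T$-release algorithm above. Its overhead must be at least $(n\mu_0)^{1/r}/\operatorname{polylog}n$. So Theorem 1(a) and (b) have the right exponent. For both kinds of sensitivity, polylogarithmic overhead for all noisy-sum algorithms requires $r=\Omega(\log n/\log\log n)$, and by Theorem 1 that order suffices.

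### 5.3 Where Randomized Sensitivity Is Needed

Call a mechanism *objective-only* if its queries depend on $D$ only through $\bar z$, that is, through the gradients of the empirical objectives. Any black-box full-batch solver has this form.

The mechanism behind (5) is objective-only, since (3) depends on $D$ only through $p_D$. Query (4) does not have this form, because it erases individual records. The difference cannot be removed.

**Theorem 3.** *Let $a=\sqrt{\log(40Td^2)}$, and suppose $d\ge17a^2$ and $0<\mu\le1$. If an objective-only mechanism with global sensitivity $\mu$ solves the $(T,d)$-chain with fewer than $T$ releases, then $n>d/(34a\mu)$.*

For example, take $T=\lceil\sqrt d\rceil$, $\mu=1$ and $n=\lceil d^{3/4}\log d\rceil$, with $d$ large. With global sensitivity, an objective-only mechanism needs all $T$ releases, even if its queries are random. With randomized sensitivity, $O(\log d)$ releases suffice by (5).

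## 6 CONCLUSIONS

Replacing an arbitrary concentrated algorithm by $r$ output perturbations costs a factor of $(1+n\mu)^{1/r}$ in the worst case, up to logarithms. Randomized sensitivity attains this bound, and for objective-only solvers it can save exponentially many releases.

The simulation is inefficient, and the hard instances use exponentially large records. We leave open whether an efficient simulation exists, and whether the $\mu^{2/3}$ dependence in Theorem 1(c) is necessary.

# Supplementary Material

## A PROOFS FOR SECTION 4

### A.1 Proof of Lemma 1

By the Poisson mapping theorem, the pairs $(y_\pi,u_\pi(D))$ form a Poisson process with intensity $P_D\otimes du$. So the winner has a mark $y\sim P_D$ and an independent time $u\sim\mathrm{Exp}(1)$. Given the winner, the other points form the same process restricted to times above $u$.

We have $u_\pi(D_S)=u_\pi(D)e^{\lambda_S(y_\pi)}$. Hence a point with mark $y'$ overtakes the winner on some $D_S$ only if its time on $D$ lies between $u$ and $u\max_Se^{\lambda_S(y)-\lambda_S(y')}$. It shares the winner's prefix with probability $2^{-m_j}$. The expected number of points doing both is $2^{-m_j}(\Gamma(\mathcal S)-1)$. ∎

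### A.2 Proof of Lemma 2

Suppose $K$ random variables satisfy $\mathbb Ee^{\tau X_i}\le e^{\tau^2b^2}$ for all $\tau\ge1$. Jensen's inequality with $\tau=1+\sqrt{\log K}/b$ gives
$$\log\mathbb E\max_ie^{X_i}\le\frac{\log K}\tau+\tau b^2\le b^2+2b\sqrt{\log K}. \tag{6}$$
By (1), $\mathbb E_{P_D}e^{\pm\tau\lambda_S}\le e^{\tau(\tau\pm1)R^2\mu^2/2}$ for $\tau\ge1$. So (6) applies to the variables $\lambda_S(y)-\lambda_S(y')$ with $b=R\mu$. This proves the first bound.

For a noisy-sum algorithm, let $\delta_{j,i}=q_j(D_{\{i\}};Y_{<j})-q_j(D;Y_{<j})$ and $M_i=\sum_j\langle Z_j,\delta_{j,i}\rangle$. Then $\mathbb Ee^{\tau M_i}\le e^{\tau^2\mu^2/2}$ for all real $\tau$. Because the queries are sums,
$$\lambda_S=-\sum_{i\in S}M_i+\frac12\sum_j\Big\|\sum_{i\in S}\delta_{j,i}\Big\|^2.$$
The last term lies in $[0,R^2\mu^2/2]$, so
$$\lambda_S(y)-\lambda_S(y')\le\tfrac12R^2\mu^2+R\max_i\big(M_i(y')-M_i(y)\big)_+ .$$
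Apply (6) with $b=R\mu$ to the constant $0$ and the $n$ variables $R(M_i(y')-M_i(y))$. ∎

### A.3 Proof of Theorem 1

Put $\eta=e^{-L}=\beta/(4r)$. For $j\ge1$ we have $s_j\ge1$ and $e^{3s_j^2}\le2^{m_j}\le e^{5s_j^2}$.

Suppose query $j$ equals $A\,\mathbf e_{c_j(D)}$ with $A\ge5s_j$. Then Algorithm 1 selects $c_j(D)$ except with probability
$$2^{m_j}e^{-A^2/4}\le\eta. \tag{7}$$
For accuracy, it suffices to show that the algorithm returns the mark of $\operatorname{win}(D)$ with probability at least $1-\beta$.

**Accuracy in (a).** Use (3). The gap at the correct prefix $c_{j-1}(D)$ is distributed as $\log(1+2^{m_{j-1}}E'/E)$, where $E,E'$ are independent standard exponentials. Note that $\Pr[E'/E<x]\le x$.

- For $j=1$, the gap is at least $\beta/8$ except with probability $\beta/4$.
- For $j\ge2$, it is at least $\log(2^{m_{j-1}}\eta)\ge s_{j-1}^2$ except with probability $\eta$.

In both cases (7) applies. For the last step take $\mathcal S=\{\emptyset,[n]\}$. Lemma 2 gives $\log\Gamma\le(1+n\mu)^2\le s_r^2$, so by Lemma 1 that step fails with probability at most $\eta$. The total is at most $\beta/4+2r\eta\le\beta$.

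**Sensitivity in (a).** Fix neighbors $D,D'$ and let $\lambda=\log(p_D/p_{D'})$. Under either $P_D$ or $P_{D'}$, the Rényi bounds in the two directions give, for all real $\tau$,
$$\mathbb Ee^{\tau\lambda}\le e^{(\tau^2+|\tau|)\mu^2/2}\le e^{1/8+\tau^2\mu^2}.$$
Averaging over $\tau\sim\mathcal N(0,1/(4\mu^2))$ yields $\mathbb Ee^{\lambda^2/(8\mu^2)}\le e^{1/8}\sqrt2\le2$.

For each prefix of length $m_{j-1}$, take its two earliest points on $D$ and its two earliest points on $D'$. Let $B_j$ be the largest value of $|\lambda|$ at the marks of all these points. Each such mark has law $P_D$ or $P_{D'}$, so
$$\mathbb Ee^{B_j^2/(8\mu^2)}\le e^{b_j},\qquad b_j=\log(8\cdot2^{m_{j-1}}).$$
By Jensen's inequality, $\mathbb Ee^{B_j^2/(8\mu^2b_j)}\le e$.

Fix a prefix $c$. If its winners on $D$ and $D'$ agree, the two gaps differ by at most $2B_j$. If the winners are $\pi\ne\pi'$, the two gaps sum to at most
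$$\log\frac{u_{\pi'}(D)}{u_\pi(D)}+\log\frac{u_\pi(D')}{u_{\pi'}(D')}\le2B_j.$$
Therefore $\Delta_\omega(D,D')^2\le4\sum_j\kappa_j^2B_j^2$. By convexity of the exponential, the squared randomized sensitivity is at most $32\mu^2\sum_j\kappa_j^2b_j$. Since $b_1\le3$ and $b_j\le8s_{j-1}^2$ for $j\ge2$, this is at most $6400\mu^2\gamma^2(r+24L/\beta^2)$.

**Accuracy in (b) and (c).** Use (4). Let $\mathcal S$ consist of all sets of size at most $R$. In both cases Lemma 2 gives
$$\log\Gamma(\mathcal S)\le\nu R+(\nu R)^2.$$
For (c), use $|\mathcal S|\le(n+1)^R$ and $2x^{3/2}\le x+x^2$.

By Lemma 1, $D$ is stable except with probability
$$(e^{5\beta/16}-1)+\sum_{j=1}^r2^{-m_j}e^{2s_j^2}\le\beta/2+r\eta.$$
If $D$ is stable, the disjointness shown next gives $q_j(D;c_{j-1}(D))=5s_j\mathbf e_{c_j(D)}$, so (7) applies. The last step is then correct because $R_r\ge n$. The total failure probability is at most $\beta/2+2r\eta=\beta$.

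**Sensitivity in (b) and (c).** Let $E,E'$ be stable, with $c_{j-1}(E)=c_{j-1}(E')$ and $\operatorname{dist}(E,E')\le R_{j-1}$. If $S$ is the set where they differ, then $E_S=E'_S$, so $\operatorname{win}(E)=\operatorname{win}(E')$.

Thus, for distinct extensions $c'$ of a prefix $c$, the sets $G_{j,c'}$ are more than $R_{j-1}$ apart. In particular (4) has at most one nonzero entry.

Each entry changes by at most $10s_j/R_{j-1}$ between neighbors. Suppose two neighbors have different nonzero entries. Their distances to the corresponding sets sum to more than $R_{j-1}-1$, so the two entries sum to at most $10s_j/R_{j-1}$. Hence, for every seed,
$$\Delta_\omega^2\le\sum_j(10s_j/R_{j-1})^2\le100\nu^2\gamma^2(r+16L/\beta^2).\qquad∎$$

## B PROOFS FOR SECTION 5

We use four standard facts; see [4] for the last three.

**(F1)** If $\mathrm D_\alpha(P\|P')\le\alpha\delta^2$ for all $\alpha>1$, then $\sqrt{-\log P'(A)}\le\sqrt{-\log P(A)}+\delta$ for every event $A$. Indeed, Hölder's inequality gives $-\log P'(A)\le-\frac\alpha{\alpha-1}\log P(A)+\alpha\delta^2$, and we minimize over $\alpha$.

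**(F2)** Let $Z'\sim\mathcal N(0,\mathbf I/2)$, let $\phi$ be 1-Lipschitz, and let $a>0$. If $\Pr[\phi(Z')\le2a]\le1/2$, then $\Pr[\phi(Z')\le a]\le e^{-a^2}\Pr[\phi(Z')\le2a]$. This follows from Gaussian isoperimetry and the bound $\Phi(-x-\sqrt2a)\le e^{-a^2}\Phi(-x)$ for $x\ge0$, where $\Phi$ is the normal distribution function.

**(F3)** $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$ for bounded $g$ (Donsker–Varadhan).

**(F4)** $\operatorname{vol}((1-\rho)A+\rho B)\ge\operatorname{vol}(A)^{1-\rho}\operatorname{vol}(B)^\rho$ for nonempty Borel sets and $\rho\in[0,1]$ (Brunn–Minkowski).

### B.1 Proof of Lemma 3

Discard the null sets among the $A_v$. Let $h_v(x)=\Pr[x+Z''\in A_v]$ and $\phi_v=\sqrt{-\log h_v}$. By (F1), $\phi_v$ is 1-Lipschitz. Define
$$\mathcal L(\bar q)=\{v:\ \Pr[\phi_v(\bar q+Z')\le2a+\delta]>1/2\},$$
and write $X=q+Z'$. A listed $v$ has $\phi_v(X)\le2(a+\delta)$ with probability above $1/2$, and it then contributes $1$ to $\Psi(X)$. This proves the size bound.

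An unlisted $v$ has $\Pr[\phi_v(X)\le2a]\le1/2$. By (F2),
$$\sum_{v\notin\mathcal L(\bar q)}\Pr[\phi_v(X)\le a]\le e^{-a^2}\sum_v\Pr[\phi_v(X)\le2a]\le e^{-a^2}\mathbb E\Psi(X).$$
Also,
$$\sum_v\Pr[\phi_v(X)>a,\ X+Z''\in A_v]=\mathbb E\sum_vh_v(X)\mathbf 1\{h_v(X)<e^{-a^2}\}\le e^{-a^2}\mathbb E\Psi(X).$$
Adding the two bounds completes the proof. ∎

### B.2 An Information Bound

When we examine release $j$, we split its noise as $Y_j=X+Z''$, where $X=q_j(D;Y_{<j})+Z'$.

**Lemma 4.** *Fix the seed, and let $D$ be a function of a random variable $\xi$. Let $\Psi(\xi,y,x)\ge0$ be bounded and satisfy $\mathbb E_\xi e^{\Psi(\xi,y,x)}\le e^2$ for every fixed $(y,x)$. Let $\mathcal G$ be an event determined by $\xi$ on which $\Delta(D,D^\circ)\le\delta$, for a fixed dataset $D^\circ$. Then*
$$\mathbb E[\mathbf 1_{\mathcal G}\Psi(\xi,Y_{<j},X)]\le\delta^2+2.$$

*Proof.* Let $P_\xi$ and $P^\circ$ be the laws of $(Y_{<j},X)$ on $D$ and on $D^\circ$. On $\mathcal G$, the chain rule gives $\mathrm{KL}(P_\xi\|P^\circ)\le\delta^2$. Apply (F3) for each such $\xi$ and average. Since $\Psi\ge0$, the result is at most
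$$\delta^2+\mathbb E_\xi\log\mathbb E_{P^\circ}e^\Psi\le\delta^2+\log\mathbb E_{P^\circ}\mathbb E_\xi e^\Psi\le\delta^2+2.\qquad∎$$

### B.3 Pointer Chasing

Consider a finite tree of depth $T=r+1$. Its internal nodes carry independent random variables $\xi(v)$, and $\xi(v)$ determines which children of $v$ are *good*. Suppose each node of depth $t$ is good with probability at most $e^{-\sigma_t^2}$.

Let $\xi_t$ collect the variables at depth $t-1$. Let $D$ be a dataset determined by $\xi_1,\dots,\xi_T$. For $1\le t\le T$, let $D^t$ be a dataset determined by $\xi_{t+1},\dots,\xi_T$ alone.

**Lemma 5.** *Take an $r$-release mechanism with a fixed seed that outputs a leaf. Let $\mathcal G$ be the event that $\Delta(D,D^t)\le\delta_t$ for all $t$. Put $\delta_0=0$, and suppose $a>0$ and $\sigma_t\ge3a+2\delta_{t-1}$ for all $t$. Then*
$$\Pr[\mathcal G,\ \text{all nonempty prefixes of the output are good}]\le\big(4r(\delta_T^2+2)+1\big)e^{-a^2}.$$

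*Proof.* Put $I=\delta_T^2+2$. For $t=T,\dots,1$ we build a list $\mathcal L_t$ of at most $e^{a^2}$ nodes of depth $t$, determined by $Y_1,\dots,Y_{t-1}$ and $\xi_{t+1},\dots,\xi_T$. The list $\mathcal L_T$ contains just the output.

Given $\mathcal L_t$ with $t\ge2$, put $j=t-1$. For a node $v$ of depth $j$, let $A_v$ be the set of values of $Y_j$ for which $\mathcal L_t$ contains a good child of $v$. Form $\Psi$ as in Lemma 3 with $\delta=\delta_{t-1}$.

Hold $Y_{<j}$, $x$ and $\xi_{t+1},\dots,\xi_T$ at fixed values, and draw $\xi_t$ from its prior. The summands of $\Psi(x)$ are then independent and lie in $[0,1]$. Their means sum to at most
$$e^{4(a+\delta_{t-1})^2}\,e^{a^2}\,e^{-\sigma_t^2}\le1.$$
Hence $\mathbb E_\xi e^{\Psi(x)}\le e^{e-1}$. Lemma 4 with $D^\circ=D^T$ gives $\mathbb E[\mathbf 1_{\mathcal G}\Psi(X)]\le I$.

Now condition on $\xi$ and $Y_{<j}$, and apply Lemma 3 with
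$$q=q_j(D;Y_{<j}),\qquad\bar q=q_j(D^{t-1};Y_{<j}).$$
On $\mathcal G$ these points are within distance $\delta_{t-1}$. The list $\mathcal L(\bar q)$ is determined by $Y_{<j}$ and $\xi_t,\dots,\xi_T$, as required. Let $\mathcal L_{t-1}$ equal this list if it has at most $e^{a^2}$ entries, and be empty otherwise.

Within $\mathcal G$, the list is too long with probability at most $2Ie^{-a^2}$, by Markov's inequality. It misses the parent of a good node of $\mathcal L_t$ with probability at most $2Ie^{-a^2}$.

If none of these failures occurs and all output prefixes are good, then $\mathcal L_1$ contains a good node. But $\mathcal L_1$ is independent of $\xi_1$, so this has probability at most $e^{a^2-\sigma_1^2}\le e^{-a^2}$. ∎

### B.4 Proof of Theorem 2

Setting later stages to zero, we may assume $T=r+1$. Put
$$a=\sqrt{(r+4)\log d},\qquad K=\frac{\sqrt d}{600a}.$$
For large $d$ we have $K\ge1$. Suppose, for a contradiction, that $n\mu\le\frac12K^{1+1/r}$.

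Let $k=\lfloor K^{1/r}\rfloor$ if $n\ge K$, and $k=1$ otherwise. In both cases
$$k^r\le\min(n,K),\qquad n\mu\le Kk. \tag{8}$$

**The random dataset.** At stage $t$, form $k_t=k^{T-t}$ disjoint groups of $\lfloor n/k_t\rfloor$ records. They cover a fraction $\chi_t\in[1/2,1]$ of the dataset.

Independently for each node $v$ of depth $t-1$, draw $\theta(v)$ uniformly from $[-1,1]^d$. Given $\theta(v)$, draw for each group $g$ a vector $x_g(v)\in\{\pm1\}^d$ with mean $\theta(v)$, all entries independently. Records in group $g$ have $z(v)=x_g(v)$, and the remaining records have $z(v)=0$. Thus $\bar z(v)=\chi_t\bar x(v)$, where $\bar x$ is the mean over groups.

**Accuracy forces correlation with a group.** Condition on the dataset and the output. Let $(v,\mathbf w)$ be an accurate prefix of depth $t$, and drop $v$ from the notation. Put
$$\zeta=\bar x-\theta,\qquad b=2\mathbf w/\chi_t-\theta=\bar x+\zeta+2(\mathbf w/\chi_t-\bar x).$$
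Then $\|b\|_\infty\le5$, and accuracy gives $\|\mathbf w/\chi_t-\bar x\|_1\le d/50$.

The output depends on $\theta$ only through the dataset. So the variables $(1+\theta_i)/2$ have independent Beta posteriors, for which
$$\mathbb E\zeta_i=\frac{2\bar x_i}{k_t+2},\qquad\frac{1-\bar x_i^2}{k_t+3}\le\mathbb E\zeta_i^2\le\frac2{k_t}.$$
It follows that
$$k_t\,\mathbb E[b_i\zeta_i]\ge\tfrac23\bar x_i^2+\tfrac14(1-\bar x_i^2)-4|w_i/\chi_t-\bar x_i|.$$
Therefore $\sum_g\langle b,x_g-\theta\rangle=k_t\langle b,\zeta\rangle$ has mean at least $d/4-4d/50\ge d/6$ and variance at most $50k_td$. By Chebyshev's inequality, except with probability $7200k_t/d$, some group $g$ satisfies
$$\langle2\mathbf w/\chi_t-\theta(v),\ x_g(v)-\theta(v)\rangle\ge\frac d{12k_t}. \tag{9}$$

For large $d$, these exceptional probabilities sum over $t$ to at most $1/4$. So with probability at least $1/4$, every stage of the output satisfies (9) for some group. There are at most $d^{r/2}$ tuples of groups. Hence, for some fixed groups $g_1,\dots,g_T$,
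$$\Pr[\text{the output satisfies (9) with }g_t\text{ at every stage }t]\ge\tfrac14d^{-r/2}. \tag{10}$$

**Applying Lemma 5.** Condition on the seed, on $\theta$, and on the vectors of all groups other than $g_t$ at each stage $t$. For $v$ of depth $t-1$, let $\xi(v)=x_{g_t}(v)$. These variables are independent.

Call $(v,\mathbf w)$ good if (9) holds for $g_t$. By Hoeffding's inequality, a fixed node is good with probability at most $e^{-d/(7200k_t^2)}$. So we may take $\sigma_t=7aK/k_t$.

Obtain $D^t$ from $D$ by replacing $\xi_1,\dots,\xi_t$ with zeros. This changes at most $2n/k_t$ records: the group sizes form a geometric series if $k\ge2$, and the bound is trivial if $k=1$. Put $\delta_t=2a\mu n/k_t$. By (8),
$$\delta_{t-1}\le2aK/k_t,\qquad\sigma_t\ge3a+2\delta_{t-1},\qquad\delta_T\le2aK^2\le d.$$

For datasets at distance at most $R$, the triangle inequality and convexity give $\mathbb E_\omega e^{\Delta_\omega^2/(R\mu)^2}\le e$. So, before conditioning, $\mathcal G$ fails with probability at most $Te^{1-a^2}$.

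Averaging Lemma 5 over the conditioning, the probability in (10) is at most
$$\big(4r(d^2+2)+1+eT\big)\,d^{-(r+4)}.$$
This contradicts (10) for large $d$. Hence $n\mu>\frac12K^{1+1/r}$, which is the claimed bound. ∎

### B.5 Proof of Theorem 3

We may assume $r=T-1$. Suppose, for a contradiction, that $n\mu\le d/(34a)$. Fix the seed. Draw independent uniform vectors $\theta(v)\in[-1,1]^d$, and let $D(\theta)$ be any dataset with $n\bar z=\lfloor n\theta\rfloor$ entrywise.

Two integer tables with entries in $[-n,n]$ that differ by at most one in each entry are the sums of two neighboring datasets. To see this, let $n-1$ shared records sum, in each entry, to a value within one of both. Since the mechanism is objective-only, for each integer $R\ge1$,
$$\|\theta-\theta'\|_\infty\le R/n\quad\Longrightarrow\quad\Delta(D(\theta),D(\theta'))\le R\mu. \tag{11}$$

For a node $u$ of depth $t$, let $P_t(u)$ be the probability that the output begins with $u$ when the mechanism is continued on $D(\theta)$ from the transcript $Y_1,\dots,Y_{t-1}$. Call $u$ *heavy* if $P_t(u)\ge e^{-a^2}$. The output leaf is always heavy.

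**Few nodes have a heavy accurate child.** Fix $t$ and any $M=\lceil e^{4a^2}\rceil$ transcripts of length $t-1$. Let $N(\theta)$ count the nodes of depth $t-1$ having a child that is accurate and is heavy for one of these transcripts. We claim that
$$\Pr_\theta[N\ge s]\le e^{-3s}\qquad(s=1,2,\dots). \tag{12}$$

Put $R=\lceil a/\mu\rceil$ and $\rho=\min\{1,R/(2n)\}$. Then $R\mu\le2a$ and $\rho d\ge17a^2$.

Consider a tuple of $s$ nodes of depth $t$ with distinct parents, each paired with one of the transcripts. Let $A$ be the event that every node is accurate and is heavy for its transcript. Let $A^+$ be the event that every node has $P_t\ge e^{-9a^2}$ for its transcript. By (11) and (F1), $A^+$ contains every $\theta$ within sup-distance $R/n$ of $A$.

Fix $\theta$ outside the $s$ parents. For a fixed node to be accurate, $\lfloor n\theta(v)\rfloor/n$ must lie in a given ball of radius $\sqrt d/100$, where $v$ is its parent. We check that this has probability at most $e^{-d}$, provided $n\ge10$. In that case $\theta(v)$ lies in a ball of radius $0.11\sqrt d$, whose normalized volume is at most $(0.055\sqrt{2\pi e})^d\le e^{-d}$. The case $n<10$ is treated at the end.

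So the section of $A$ has normalized volume at most $e^{-sd}$. If it is nonempty, the section of $A^+$ contains $(1-\rho)A+\rho[-1,1]^{sd}$. By (F4) and integration,
$$\Pr[A]\le e^{-\rho sd}\Pr[A^+].$$
Each $\theta$ lies in at most $(Me^{9a^2})^s\le e^{14a^2s}$ of the events $A^+$. Summing over tuples proves (12).

**Removing a release.** Let $u_t$ be the output's prefix of depth $t$. Take $t\ge2$ and $j=t-1$. For a node $v$ of depth $j$, let $A_v$ be the set of values of $Y_j$ for which $v$ has a heavy accurate child. Form $\Psi$ as in Lemma 3 with $\delta=0$.

Fix $Y_{<j}$ and $x$, and complete the transcript with $M$ independent copies of $x+Z''$. Since $\min(1,Mh)\le2(1-(1-h)^M)$ for $h\in[0,1]$, we have $\Psi(x)\le2\,\mathbb E_{\rm copies}N$. By Jensen's inequality and (12),
$$\mathbb E_\theta e^{\Psi(x)}\le\sum_{s\ge0}e^{-s}<2.$$
By (11), $\Delta(D(\theta),D(0))\le n\mu\le d$. So Lemma 4 gives $\mathbb E\Psi(X)\le I$, where $I=d^2+2$.

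Apply Lemma 3 with $\bar q=q=q_j(D(\theta);Y_{<j})$. It gives a list $\mathcal L$, determined by $(\theta,Y_{<j})$, with $\mathbb E|\mathcal L|\le2I$ and
$$\Pr[u_t\text{ is heavy and accurate},\ u_{t-1}\notin\mathcal L]\le2Ie^{-a^2}.$$
The conditional law of $u_{t-1}$ given $(\theta,Y_{<j})$ is $P_{t-1}$. Hence
$$\Pr[u_{t-1}\in\mathcal L,\ u_{t-1}\text{ is not heavy}]\le e^{-a^2}\mathbb E|\mathcal L|\le2Ie^{-a^2}.$$

By (12) with $t=1$, the node $u_1$ is heavy and accurate with probability at most $e^{-3}$. Working back from the leaf, the success probability is at most
$$e^{-3}+4T(d^2+2)e^{-a^2}<1/2.$$
This holds for every seed, which is the required contradiction.

**Small $n$.** If $n<10$, consider the $2^d$ datasets whose records all equal the same sign vector at the root and vanish elsewhere. No $\mathbf w_1$ is accurate for two of them. By (1) and (F1), the output on the zero dataset would be accurate for each of them with probability at least $\exp(-(\sqrt{\log2}+9/\sqrt2)^2)>e^{-52}$. This forces $2^d<e^{52}$. But $d\ge17\log(40d^2)$ implies $d>100$, a contradiction. ∎
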